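# Event-Based Federated Planning with Nearly Optimal Regret in Every Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how agents with different environments can obtain one policy that performs well in all of them. We present a polynomial-time, event-based algorithm whose regret in every environment is within a factor $\tilde O(d)$ of the minimax regret over all history-dependent policies. Here $d$ is the affine dimension of the agents' transition kernels. The horizon, the number of states and the number of agents enter only through logarithms. The environments need not be similar, and actions may be irreversible. Each agent uploads polylogarithmically many tables once, and the policy is replaced at $\tilde O(d)$ events. We also prove that no polynomial-time algorithm achieves a factor $d^{1-c}$ unless $\mathrm{NP}=\mathrm{RP}$, even with access to all kernels.

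## 1. Introduction

Federated reinforcement learning (FedRL) with heterogeneous environments asks for a single policy that is good for every agent. Er & Muehlebach (2024) approach this goal by averaging Q-tables, which agents transmit only after a significant change. They show that the average approaches the target Q-table, up to an error set by the threshold and the heterogeneity.

An accurate Q-table does not yield a good common policy. Section 6 gives two environments whose optimal Q-tables differ by at most one. There, every stationary policy has regret proportional to the horizon, while a policy with memory has regret at most one. The appropriate benchmark is therefore the best policy of any kind, including policies that explore and avoid mistakes they cannot undo.

We determine how closely this benchmark can be approached in polynomial time. An event-based algorithm comes within a factor $\tilde O(d)$, where $d$ counts the directions in which the environments differ, and the exponent of $d$ is optimal. We also show that periodic and random schedules cannot replace the events.

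## 2. Related Work

Jin et al. (2022) formulate FedRL with heterogeneous kernels and introduce QAvg, whose error grows with the distance between the kernels. Er & Muehlebach (2024) add a send-on-delta rule (Miskowicz, 2006). For identical environments, Salgia & Chi (2024) characterize the communication cost of Q-learning with intermittent averaging. Our trigger compares models with observed data, as in event-triggered learning (Solowjow & Trimpe, 2020).

Planning for a finite family of Markov decision processes (MDPs) is NP-hard (Steimle et al., 2021). Additive approximations take time exponential in the number of environments (Kwon et al., 2021), or come with bounds on space only (Chatterjee et al., 2025; Bordais & Raskin, 2026). Rigter et al. (2021) minimize worst-case regret exactly when the uncertainty is independent across state-action pairs. For coupled uncertainty, their additive error grows quadratically with the horizon. To our knowledge, no earlier polynomial-time method approximates the minimax regret over history-dependent policies within a factor polylogarithmic in the horizon for fixed $d$.

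Our planning step weighs regret against Hellinger information under a reference model. This idea underlies the decision-estimation coefficient (Foster et al., 2021), which concerns repeated episodes and does not provide efficient planning in general. We consider one trajectory without resets.

The analysis adapts several known tools. These are widths of confidence sets (Russo & Van Roy, 2013), the elliptical potential argument (Abbasi-Yadkori et al., 2011) and barycentric spanners (Awerbuch & Kleinberg, 2008). The upload combines precision sampling (Andoni et al., 2011) with sketch switching (Ben-Eliezer et al., 2020).

## 3. Problem Formulation

There are $n\ge2$ environments with the same $S$ states, $A$ actions, reward $R(s,a)\in[0,1]$ and discount factor $\gamma\in[1/2,1)$. The horizon is $H=1/(1-\gamma)$. As in Er & Muehlebach (2024), agent $k$ knows its own kernel $P_k$.

A policy $\pi$ maps histories to distributions over actions, and it is not told which environment it faces. Let $V_k^\pi(s)=\mathbb E_k[\sum_{t\ge0}\gamma^tR(s_t,a_t)\mid s_0=s]$. For an initial distribution $\mathcal D$, the FedRL problem is

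$$\max_\pi\ \frac1n\sum_{k=1}^n\mathbb E_{s\sim\mathcal D}\,V_k^\pi(s).\tag{1}$$

Let $V_k^*$ and $Q_k^*$ be the optimal value functions of environment $k$. We define the regret and the minimax regret by

$$\mathrm{Reg}_k^\pi(s)=V_k^*(s)-V_k^\pi(s),\qquad \rho=\max_s\ \inf_\pi\ \max_k\ \mathrm{Reg}_k^\pi(s).\tag{2}$$

Thus $\rho$ is the loss that heterogeneity forces on any method. If some policy is $\epsilon$-optimal in all environments, then $\rho\le\epsilon$. A bound on the regret in every environment also bounds the suboptimality in (1).

The *gap table* of agent $k$ is $g_k(s,a)=V_k^*(s)-Q_k^*(s,a)\ge0$. Telescoping the Bellman equation gives the standard identity

$$\mathrm{Reg}_k^\pi(s)=\mathbb E_k\Big[\sum_{t\ge0}\gamma^tg_k(s_t,a_t)\ \Big|\ s_0=s\Big].\tag{3}$$

We write $d\ge1$ for the dimension of the affine hull of $P_1,\dots,P_n$. Always $d\le\min\{n-1,S^2A\}$. Windy Cliff environments that differ only in wind intensity have $d=1$, for any number of agents.

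A server controls a system whose kernel is one of the $P_k$, and no participant knows which. The server can broadcast, the participants share random bits, and we count what the agents send.

## 4. Event-Based Federated Planning Algorithm

The algorithm runs in phases. It keeps a set $K$ of agents whose models are still plausible. In each phase one of them, the *leader*, plans for everyone using only its own kernel. The plan has to remain useful only until the environments in $K$ become distinguishable.

We measure distinguishability by the *width*

$$W_K(s,a)=\sum_{s'}\Big(\max_{k\in K}\sqrt{P_k(s'|s,a)}-\min_{k\in K}\sqrt{P_k(s'|s,a)}\Big)^2.\tag{4}$$

Each agent initially uploads short random linear sketches of the vectors $\sqrt{P_k(\cdot|s,a)}$, specified in Lemma A.6. From these, the server maintains a table $\omega$ that satisfies, with high probability,

$$W_K\le\omega\le8\Lambda W_K+1/H,\qquad\Lambda=1280\ln(eS).\tag{5}$$

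After playing $a$ in $s$, the server tosses a coin that shows heads with probability

$$\kappa(s,a)=\min\{1,\,576p^2\omega(s,a)\},\qquad p=\lceil\log_2(8n)\rceil.\tag{6}$$

Heads ends the phase. At the start of a phase in state $\bar s$, the leader $j$ solves the linear program

$$\min_{x\ge0}\ \max_{k\in K}\ \langle x,g_k\rangle\quad\text{s.t.}\quad\sum_ax(s',a)=\mathbf 1\{s'=\bar s\}+\gamma\sum_{s,a}x(s,a)\big(1-\kappa(s,a)\big)P_j(s'|s,a)\ \ \forall s'.\tag{7}$$

It returns the stationary policy $\pi(a|s)\propto x(s,a)$, chosen arbitrarily where $x(s,\cdot)=0$. Informative actions end the accumulation of cost in (7), so the leader explores when this is worthwhile.

Let $L_k$ be the likelihood of all observed transitions under $P_k$. Let $\ell_k$ be the product of $P_k(s_{t+1}|s_t,a_t)/P_j(s_{t+1}|s_t,a_t)$ over the current phase. Agent $k\in K$ triggers an event, which also ends the phase, when

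$$|\ln\ell_k|>\ln2.\tag{8}$$

A transition of probability zero under $P_j$ counts as a trigger.

**Algorithm 1** Event-Based Federated Planning

> **Require:** accuracy $\eta\in(0,1)$ and threshold $\delta=\ln(3nH/\eta)$
>
> Each agent solves its own MDP and uploads $g_k$ and its sketches. Set $K\leftarrow\{1,\dots,n\}$.
>
> **For** each phase:
> 1. The agents in $K$ report $L_k$. One with the largest value becomes the leader $j$.
> 2. The server removes from $K$ all agents with $L_k<e^{-\delta}L_j$, and updates $\omega$ and $\kappa$.
> 3. The leader receives $\kappa$ and the gap tables, solves (7) and returns $\pi$.
> 4. Repeat until the coin shows heads or an agent triggers (8):
>    - The server plays $a_t\sim\pi(\cdot|s_t)$, broadcasts the transition and tosses the coin.
>    - The leader announces $P_j(s_{t+1}|s_t,a_t)$, and the agents update $L_k$ and $\ell_k$.

The algorithm needs neither $d$ nor $\rho$. A party holding all kernels can run it alone, so it defines an ordinary randomized policy.

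## 5. Regret Analysis

Theorem 5.1 is the main result. It rests on two facts: every phase has expected regret $O(\rho)$, and the expected number of phases is $\tilde O(d)$.

**Theorem 5.1.** *Let $\iota=\ln(nSAH/\eta)$. There is a universal constant $C$ such that, in every environment $k$ and from every initial state $s$, Algorithm 1 satisfies*

$$\mathrm{Reg}_k(s)\le C\,d\,\iota^5\rho+\eta,\qquad\mathbb E_k\sum_{t\ge0}\gamma^t\,\mathbf 1\{\text{a phase starts at time }t\}\le C\,d\,\iota^5 .$$

*Each agent uploads $O(\iota^3)$ tables of size $SA$ once, and $O(1)$ numbers per phase. The leader also sends one policy per phase and one number per step. The action $a_t$ is computed in time polynomial in the input length, $\log(1/\eta)$ and $t$.*

*Proof.* See Appendix A. □

The guarantee extends to nearby environments. If every row of a kernel is within $\ell_1$-distance $\zeta$ of the corresponding row of $P_k$, coupling shows that the regret of any policy changes by at most $\zeta H^2$. A polynomial-size grid of wind intensities therefore gives a polylogarithmic approximation over the whole interval of intensities.

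The next theorem shows that the linear dependence on $d$ cannot be improved.

**Theorem 5.2.** *Fix $c\in(0,1)$. Suppose a randomized algorithm receives all kernels, computes $a_t$ in time polynomial in the input length, $H$ and $t$, and always guarantees*

$$\frac1n\sum_k\mathrm{Reg}_k(s)\le n^{1-c}\rho+1 .$$

*Then $\mathrm{NP}=\mathrm{RP}$. Since $d<n$, the same holds with $d^{1-c}$ in place of $n^{1-c}$.*

*Proof.* See Appendix B. □

The proof also explains the maximum over initial states in (2). In its satisfiable instances, the minimax regret from the given initial state is zero. No finite approximation factor is possible against that smaller benchmark unless $\mathrm{NP}=\mathrm{RP}$.

## 6. Comparison with Periodic and Random Communication

Er & Muehlebach (2024) observe in experiments that event-based communication outperforms random selection. For the replacement of a deployed policy, such an advantage can be proved.

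Consider two environments with actions $\{1,2\}$ and four states:

- From *wait*, the system moves to *guess* with probability $1/H$ and otherwise stays.
- From *guess*, environment $k$ moves to *right* under action $k$, and to *wrong* under the other action.
- From *right* and *wrong*, it returns to *guess*.

The reward is zero at *wrong* and one elsewhere. Here $d=1$ and $\|Q_1^*-Q_2^*\|_\infty\le1$. Moreover $\rho\le1$, because one guess identifies the environment.

**Proposition 6.1.** *Let $\mathcal T\ni0$ be a possibly random set of times, drawn in advance and independently of the environment. Suppose a method uses a stationary policy that it may replace, using the entire history, only at times in $\mathcal T$. If $M=\mathbb E\sum_{t\in\mathcal T}\gamma^t$, its average regret from* wait *is at least $H/(2048M)$.*

*Proof.* See Appendix C. □

For any schedule fixed in advance, the product of regret and communication is thus $\Omega(H)$. For Algorithm 1, both are polylogarithmic in $H$. The case $M=1$ covers the greedy policy of any averaged Q-table.

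## 7. Discussion and Future Work

We have shown that the best polynomial-time approximation factor for the minimax regret is essentially the dimension of the heterogeneity. An event-based method attains it without collecting the kernels.

The result has three limitations. Agents must know their own models. In the federated implementation, they must also stay connected during deployment, and the leader sends one number per step. Finally, we have not optimized the constants, the logarithmic factors or the server's broadcasts. Extending the guarantee to sampled models, and to protocols that finish communicating before deployment, remains open.

## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

Achlioptas, D. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *Journal of Computer and System Sciences*, 66(4), 2003.

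Andoni, A., Krauthgamer, R., and Onak, K. Streaming algorithms via precision sampling. *FOCS*, 2011.

Awerbuch, B. and Kleinberg, R. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1), 2008.

Ben-Eliezer, O., Jayaram, R., Woodruff, D. P., and Yogev, E. A framework for adversarially robust streaming algorithms. *PODS*, 2020.

Bordais, B. and Raskin, J.-F. Multi-environment MDPs with prior and universal semantics. *arXiv:2602.10938*, 2026.

Chatterjee, K., Doyen, L., Raskin, J.-F., and Sankur, O. The value problem for multiple-environment MDPs with parity objective. *arXiv:2504.15960*, 2025.

Er, G. D. and Muehlebach, M. Event-based federated Q-learning. *ICML Workshop on Foundations of Reinforcement Learning and Control*, 2024.

Foster, D. J., Kakade, S. M., Qian, J., and Rakhlin, A. The statistical complexity of interactive decision making. *arXiv:2112.13487*, 2021.

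Jin, H., Peng, Y., Yang, W., Wang, S., and Zhang, Z. Federated reinforcement learning with environment heterogeneity. *AISTATS*, 2022.

Kwon, J., Efroni, Y., Caramanis, C., and Mannor, S. RL for latent MDPs: Regret guarantees and a lower bound. *NeurIPS*, 2021.

Miskowicz, M. Send-on-delta concept: An event-based data reporting strategy. *Sensors*, 6(1), 2006.

Rigter, M., Lacerda, B., and Hawes, N. Minimax regret optimisation for robust planning in uncertain Markov decision processes. *AAAI*, 2021.

Russo, D. and Van Roy, B. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

Salgia, S. and Chi, Y. The sample-communication complexity trade-off in federated Q-learning. *NeurIPS*, 2024.

Solowjow, F. and Trimpe, S. Event-triggered learning. *Automatica*, 117, 2020.

Steimle, L. N., Kaufman, D. L., and Denton, B. T. Multi-model Markov decision processes. *IISE Transactions*, 53(10), 2021.

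## A. Proof of Theorem 5.1

We first analyze one phase, then bound the accumulated width, and then construct the sketches. We repeatedly use Ville's inequality: a nonnegative supermartingale started at $z$ ever reaches $z'$ with probability at most $z/z'$.

**Definition A.1.** We represent discounting by stopping the process after each step, independently, with probability $1-\gamma$. The number of steps $N$ has mean $H$. By (3), the regret is the expected total gap. A phase *times out* if its last step has heads or a stop. Otherwise it is *interrupted*, meaning that it ends by (8) alone.

We also write $h_{lk}^2(s,a)=\sum_{s'}(\sqrt{P_l(s'|s,a)}-\sqrt{P_k(s'|s,a)})^2\le2$.

**Lemma A.2.** *Let $j\in K$ and $\omega\ge W_K$. Under $P_j$ and any policy, a phase is interrupted with probability at most $1/2$.*

*Proof.* Fix $(s,a)$ and suppress it from the notation. Let $v(s')$ be the difference inside the square in (4), so that $W=\sum_{s'}v(s')^2$. Put $y_k=P_k/P_j-1$ where $P_j>0$. Call $s'$ *small* if $P_j(s')>0$ and $|y_k(s')|\le1/(4p)$ for all $k\in K$, and *large* otherwise.

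For $y\ge-1$ we have $|\sqrt{1+y}-1|\ge\min\{|y|,1\}/3$. Hence $P_j\min\{y_k^2,1\}\le9v^2$, which gives

$$P_j(\text{large})\le144p^2W,\qquad\sum_{\text{small}}P_jy_k^2\le9W .$$

Both kernels sum to one, and $|P_k-P_j|\le v(2\sqrt{P_j}+v)$. By Cauchy–Schwarz,

$$\Big|\sum_{\text{small}}P_jy_k\Big|=\Big|\sum_{\text{large}}(P_k-P_j)\Big|\le2\sqrt{W\cdot144p^2W}+W\le25pW .$$

Since $p\ge4$, the second derivative of $(1+y)^{\pm p}$ is at most $2p^2$ for $|y|\le1/(4p)$. Taylor's theorem therefore yields

$$\sum_{\text{small}}P_j(1+y_k)^{\pm p}\le1+34p^2W.\tag{9}$$

An interruption can occur in two ways.

First, some step of the phase may have a large transition and no heads. By (6), each step does so with probability at most $(1-\kappa)144p^2W\le\kappa/4$. The expected sum of $\kappa$ over the phase equals the expected number of heads, which is at most one. This case has probability at most $1/4$.

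Second, all transitions of the phase may be small. Consider $\sum_{k\in K}(\ell_k^p+\ell_k^{-p})$, set to zero after a large transition, heads or a stop. It is a supermartingale by (9), because $(1-\kappa)(1+34p^2W)\le1$. It starts at no more than $2n$, and an interruption makes it at least $2^p\ge8n$. This case also has probability at most $1/4$. □

**Lemma A.3.** *Let $j\in K$ and $\omega\ge W_K$. The value of (7) is at most $4\rho$.*

*Proof.* Fix $\rho'>\rho$. For each state $s$, choose a policy $\sigma_s$ whose regret from $s$ is at most $\rho'$ in every environment.

Consider the following process under $P_j$. Run $\sigma_{\bar s}$ for one phase. If this run is interrupted in state $s$, reset the ratios $\ell_k$ and start a new run with $\sigma_s$, keeping $K$, $j$ and $\kappa$. Continue until a run times out. By Lemma A.2, the expected number of runs is at most two.

Fix $k\in K$. Before each action of a run we have $\ell_k\ge1/2$. The history of that run is therefore at most twice as likely under $P_j$ as under $P_k$. Since $g_k\ge0$, identity (3) bounds the expected total of $g_k$ in each run by $2\rho'$. The total over all runs is at most $4\rho'$.

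Let $x(s,a)$ be the expected number of visits to $(s,a)$ in this process. After such a visit the process continues with probability $\gamma(1-\kappa(s,a))$, independently of the transition. Thus $x$ is feasible for (7), and $\langle x,g_k\rangle\le4\rho'$ for all $k\in K$. Letting $\rho'\downarrow\rho$ proves the claim. □

**Lemma A.4.** *Let $k$ be the true environment. Condition on the start of a phase of Algorithm 1 in which $k\in K$ and $\omega\ge W_K$. The expected total of $g_k$ in this phase is at most $8\rho$, and the phase times out with probability at least $1/4$.*

*Proof.* Let $x$ solve (7). Run the returned policy under $P_j$ until heads or a stop. Its expected state visit counts solve the same linear system as $\sum_ax(\cdot,a)$, and this system has a unique solution because $\gamma<1$. Its state-action counts therefore equal $x$.

Before each action of the phase, $1/2\le\ell_k\le2$. The upper bound shows that the expected total of $g_k$ under $P_k$ is at most $2\langle x,g_k\rangle$. By Lemma A.3, this is at most $8\rho$.

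Whether the phase times out at step $t$ depends only on the history through $a_t$, the coin and the stop. It does not depend on $s_{t+1}$. The lower bound on $\ell_k$ thus makes a time-out at least half as likely under $P_k$ as under $P_j$. Lemma A.2 completes the proof. □

**Lemma A.5.** *Let $K_0\supseteq\dots\supseteq K_{T-1}\ni k$, and let $z_0,\dots,z_{T-1}$ be state-action pairs. Suppose that $\sum_{u<t}h_{lk}^2(z_u)\le\Gamma$ for all $t<T$ and $l\in K_t$. Then*

$$\sum_{t<T}W_{K_t}(z_t)\le8(4\Gamma+9)\,d\ln(1+dS^2HT)+8T/H .$$

*Proof.* The differences $P_l-P_k$ span a space of dimension $d$. Choose $d$ of them, $F_1,\dots,F_d$, that span a parallelepiped of maximal volume. By Cramer's rule, $P_l-P_k=\sum_i\theta_{l,i}F_i$ with $\theta_l\in[-1,1]^d$.

For a pair $(t,s')$, which we suppress from the notation, define

$$f=\big(F_i(s'|z_t)\big)_{i\le d},\qquad q=P_k(s'|z_t),\qquad y_l=\langle f,\theta_l\rangle,\qquad Y=\max_{l\in K_t}|y_l| .$$

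Then $f\in[-1,1]^d$ and $P_l(s'|z_t)=q+y_l$. Let $\phi(y)=y^2/(q+|y|)$, with $\phi(0)=0$. This function increases with $|y|$. Since $(\sqrt{q+y_l}+\sqrt q)^2$ lies between $(q+|y_l|)/2$ and $4(q+|y_l|)$, we have

$$\tfrac14\phi(y_l)\le\big(\sqrt{q+y_l}-\sqrt q\big)^2\le2\phi(y_l).\tag{10}$$

It follows that $W_{K_t}(z_t)\le8\sum_{s'}\phi(Y)$. As $\phi(Y)\le Y$, the pairs with $Y\le1/(SH)$ contribute at most $8T/H$ in total.

Let $\sum'$ denote a sum over the remaining pairs, and set

$$M_{-1}=\frac Id,\qquad M_t=M_{t-1}+{\sum_{s'}}'\frac{ff^\top}{q+Y}.$$

Fix $l\in K_t$. Because the sets are nested, $|y_l|\le Y$ for every pair $(u,s')$ with $u\le t$. Using (10),

$$\theta_l^\top M_t\theta_l\le1+\sum_{u\le t}\sum_{s'}\phi(y_l)\le1+4(\Gamma+2)=4\Gamma+9 .$$

Cauchy–Schwarz gives $Y^2\le(4\Gamma+9)f^\top M_t^{-1}f$ for each pair $(t,s')$. Therefore

$${\sum_{s'}}'\phi(Y)\le(4\Gamma+9)\operatorname{tr}\big(I-M_t^{-1}M_{t-1}\big)\le(4\Gamma+9)\ln\frac{\det M_t}{\det M_{t-1}},$$

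where the last step applies $1-\lambda\le-\ln\lambda$ to the eigenvalues of $M_t^{-1}M_{t-1}$.

The right side telescopes. The arithmetic-geometric mean inequality gives $\det M_{T-1}/\det M_{-1}\le(\operatorname{tr}M_{T-1})^d$, and $\operatorname{tr}M_{T-1}\le1+dS^2HT$. □

**Lemma A.6.** *Let $\beta=\eta/(3H)$. After one upload of $O(SA\,\iota^3)$ numbers per agent, the server can maintain $\omega$ so that, in each environment, (5) holds in all phases with probability at least $1-\beta$.*

*Proof.* We use independent randomness for each $(s,a)$, and suppress $(s,a)$.

*One sketch.* Let $\xi_{s'}=S/U_{s'}$, where the $U_{s'}$ are independent and uniform on $\{1,\dots,S\}$. Let $G$ be an $m\times S$ matrix of independent random signs. For a suitable $m=O(\log n)$, the map $G/\sqrt m$ preserves all squared distances among any fixed $n$ points within a factor two, with probability at least $0.9$ (Achlioptas, 2003). The sketch of agent $k$ is

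$$\frac8{\sqrt m}\,G\operatorname{diag}(\sqrt\xi)\sqrt{P_k}.$$

Let $D(K)$ be the squared diameter of the sketches of $K$.

Fix $K$, and let $v$ and $W$ be as in the proof of Lemma A.2. If $W=0$, then $D(K)=0$, so assume $W>0$. When the distances are preserved,

$$32\max_{s'}\xi_{s'}v(s')^2\le D(K)\le128\sum_{s'}\xi_{s'}v(s')^2 .$$

Since $\mathbb E\xi_{s'}\le\ln(eS)$, the sum exceeds $10\ln(eS)W$ with probability at most $0.1$.

The events $\xi_{s'}v(s')^2\ge W/8$ are independent, with probabilities at least $\min\{1,\,8v(s')^2/W-1/S\}$. Either one of them is certain, or their probabilities sum to at least seven. They all fail with probability at most $e^{-7}$. Altogether,

$$4W\le D(K)\le\Lambda W\tag{11}$$

holds with probability at least $3/4$.

*Maintaining the table.* Let $I=\lceil\log_2(SH)\rceil$ and $b_i=2^{-i}S$. For $i=1,\dots,I$, let $D_i$ be the median of $O(\iota)$ independent copies of $D$, with fresh copies for each $i$. By Hoeffding's inequality, for a fixed $K$ it violates (11) with probability at most $\beta/(nSAI)$.

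The agents round their sketch coordinates to $O(\iota)$ bits, so that distances change by at most $\sqrt{b_I}/2$. Write $\tilde D_i$ for the resulting estimate.

The server starts with $i=0$. At the start of each phase, it increments $i$ for as long as $i<I$ and $\tilde D_{i+1}(K)\le b_{i+1}$. It then sets $\omega=b_i$.

Suppose (11) holds at every test. Initially $W_K\le S=b_0$. A passed test at level $i$ gives $D_i(K)\le9b_i/4$, and hence $W_K\le b_i$. This persists as $K$ shrinks. A failed test at level $i+1$ gives $D_{i+1}(K)>b_{i+1}/4$, and hence $b_i<8\Lambda W_K$. Finally, $b_I\le1/H$. This proves (5).

*Adaptivity.* The sets $K$ may depend on the sketches. Fix $(s,a)$ and $i$, and consider a modified run in which the test at level $i$ always fails and all other randomness is unchanged. This run is independent of the sketches defining $D_i$, and it encounters at most $n$ distinct sets $K$.

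The actual run agrees with it until the test first passes. After that, $D_i$ is never used again. Thus $D_i$ is evaluated only on those at most $n$ sets. A union bound over these sets, the levels and the pairs $(s,a)$ gives failure probability at most $\beta$. □

We can now prove Theorem 5.1, whose two inequalities we recall.

**Theorem.** *In every environment and from every initial state, Algorithm 1 has regret at most $Cd\iota^5\rho+\eta$, and its expected discounted number of phases is at most $Cd\iota^5$.*

*Proof.* Let $k$ be the true environment, and note that $ne^{-\delta}=\beta$. For each $l$, both $L_l/L_k$ and

$$Z_l(t)=\sqrt{L_l/L_k}\,\exp\Big(\frac12\sum_{u<t}h_{lk}^2(s_u,a_u)\Big)$$

are nonnegative supermartingales started at one. For $Z_l$, this follows from $\sum_{s'}\sqrt{P_lP_k}=1-h_{lk}^2/2$.

Let $K_t$ be the set in use at step $t$. Let $\tau$ be the first step at which $k\notin K_t$, or (5) fails, or $Z_l(t)>e^\delta$ for some $l$. Agent $k$ can be removed only if some $L_l/L_k$ exceeds $e^\delta$. Ville's inequality and Lemma A.6 therefore give $\mathbb P(\tau<\infty)\le3\beta=\eta/H$.

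For $t<\tau$ and $l\in K_t$, we had $L_l/L_k\ge e^{-\delta}$ at the start of the phase, and within the phase $\ell_l/\ell_k\ge1/4$. Together with $Z_l(t)\le e^\delta$, this implies

$$\sum_{u<t}h_{lk}^2(s_u,a_u)\le3\delta+2 .$$

Apply Lemma A.5 with $\Gamma=3\delta+2$ and $T=\min\{\tau,N\}$. Since $\mathbb ET\le H$, Jensen's inequality gives $\mathbb E\sum_{t<T}W_{K_t}(s_t,a_t)=O(d\iota^2)$. By (5) and (6), the expected number of heads before $\tau$ is

$$\mathbb E\sum_{t<T}\kappa(s_t,a_t)\le576p^2\Big(8\Lambda\,\mathbb E\sum_{t<T}W_{K_t}(s_t,a_t)+1\Big)=O(d\iota^5).$$

Let $B$ be the number of phases that start before $\tau$. Conditionally on the sketches and the past, Lemma A.4 applies to each of them. Hence at least $\mathbb EB/4$ of them time out in expectation. Except possibly for the last phase, each such time-out is due to heads before $\tau$. It follows that $\mathbb EB=O(d\iota^5)$.

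By Lemma A.4, these phases have expected total gap at most $8\rho\,\mathbb EB$. From time $\tau$ on, the conditional expected gap is the regret of some policy, so it is at most $H$. Therefore

$$\mathrm{Reg}_k(s)\le8\rho\,\mathbb EB+H\,\mathbb P(\tau<\infty)\le Cd\iota^5\rho+\eta .$$

The expected number of phases starting at or after $\tau$ is at most $H\,\mathbb P(\tau<\infty)\le\eta$. This proves the second inequality.

The communication bounds follow from Algorithm 1 and Lemma A.6. For rational input, the gap tables and (7) are computed by linear programming, and the likelihoods are products of $t$ input numbers. This gives the running time. □

## B. Proof of Theorem 5.2

We reduce from 3SAT. Given a formula with $\nu$ variables and $m$ clauses, set

$$D=\big\lceil(100(m+\nu))^{1/c}\big\rceil,\qquad n=2mD+1,\qquad H=2D(\nu+1)+n .$$

We specify costs in $\{0,1\}$, and the reward is one minus the cost.

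The states form a track $(i,u)$, with rounds $i\le D$ and positions $u\le\nu+1$. There are also two absorbing states: *safe*, with cost zero, and *trap*, with cost one. The actions are $0,1,2$. By default the system advances along the track, and then enters *safe*.

At a position $u\le\nu$, action $0$ sets variable $u$ to false and the other actions set it to true. At position $\nu+1$, action $2$ *insures* and costs one. All other actions on the track are free.

One environment always follows the default. The others are indexed by a round $i$, a clause $\chi$ and a bit $\sigma$. Environment $(i,\chi,\sigma)$ departs from the default only in round $i$:

- It moves to *safe* when a variable is given a value that satisfies $\chi$.
- At position $\nu+1$, it moves to *trap* under action $1-\sigma$.

In each environment, the optimal cost is zero from every state other than *trap*. Regret therefore equals cost from these states, and it is zero from *trap*.

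*If the formula is satisfiable, then $\rho\le1$.* From any track state, insure at the end of the current round. In all later rounds, play a satisfying assignment and do not insure. No environment reaches *trap*.

*Failing to satisfy the formula is costly.* Start at $(1,1)$ and fix the random bits of the algorithm. All environments still on the track have produced the same history, so the algorithm follows one action sequence. Suppose that none of its $D$ assignments satisfies the formula.

The discount along the track is at least $\gamma^{D(\nu+1)}\ge1/2$. In round $i$ some clause $\chi$ is unsatisfied, so both $(i,\chi,0)$ and $(i,\chi,1)$ reach position $\nu+1$. There are two cases.

- If the sequence does not insure, one of these two environments is trapped. This adds at least $H/(2n)\ge1/2$ to the average regret.
- If it insures, the default environment and all environments of later rounds pay. This adds at least $(D-i)/(2D)$.

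Summing over the rounds, the average regret is at least $(D-1)/4$.

Our choice of $D$ gives $n^{1-c}+1<(D-1)/8$. For a satisfiable formula, the assumed guarantee thus forces one of the $D$ assignments to be satisfying with probability at least $1/2$. We can run the algorithm in the default environment and check its assignments in polynomial time. Hence 3SAT is in RP. □

## C. Proof of Proposition 6.1

Fix the schedule and let $J=\lfloor H/2\rfloor$. Then $J\ge H/4$ and $\gamma^J\ge1/2$. Cut $\{1,\dots,J\}$ immediately before each time in $\mathcal T$. This produces $r\le2\sum_{t\in\mathcal T}\gamma^t$ blocks. Let $G(t)$ count the times from $t$ to the end of its block, inclusive. By Cauchy–Schwarz, $\sum_{t\le J}G(t)\ge J^2/(2r)$.

The system first reaches *guess* at a given time $t\le J$ with probability at least $1/(2H)$. The policy then in force has the same distribution in both environments. It makes at least $G(t)/2$ guesses within the block. Averaged over the two environments, each guess is wrong with probability $1/2$, and a wrong guess costs at least $\gamma^{J+1}\ge1/4$.

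The average regret is therefore at least

$$\sum_{t\le J}\frac{G(t)}{32H}\ge\frac{J^2}{64Hr}\ge\frac H{1024\,r}.$$

Since $\mathbb Er\le2M$, Jensen's inequality gives the claim. □
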